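\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_\delta}

\begin{document}
\title{Approximation Schemes and Certified Lower Bounds for the Oven Scheduling Problem with Few Ovens and Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation Schemes and Certified Lower Bounds for the OSP}
\institute{}
\maketitle

\begin{abstract}
In the Oven Scheduling Problem (OSP), jobs are grouped into batches and scheduled on ovens subject to capacities, eligibility, availability, release dates, processing time intervals and sequence-dependent setups. The objective combines oven runtime, tardy jobs and setup costs. The known efficient lower bounds come with no guarantee on their distance from the optimum. We prove such guarantees for the complete problem when the numbers of ovens and attributes are fixed.

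Let $N$ be the input length with times, sizes and capacities in unary. For fixed $\eps>0$, we compute in time $\exp((\log N)^{2+o(1)})$ a schedule that costs no more than the optimum and is feasible up to a tolerance $\eps$. This means that capacities and minimal processing times are relaxed by a factor $1+\eps$, up to $\lceil\eps n\rceil$ batches carry one further job each ($n$ being the number of jobs), and ovens may run empty. Its cost is a lower bound that is tight up to this tolerance. The exponent $2$ is optimal unless 3-SAT with $\nu$ clauses can be solved in time $2^{O(\nu^c)}$ for some $c<1$.

If jobs also have few distinct sizes and minimal processing times, ovens may run empty, and all ovens are available from some time on, then no other tolerance is needed. We then compute a lower bound and a schedule whose normalized objective values differ by at most $\eps$, in time polynomial in $N$ with a degree independent of $\eps$.
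\end{abstract}

\section{Introduction}

Heat treatment ovens consume much energy in the production of electronic components, so manufacturers process compatible jobs together. The resulting batch scheduling problems have a large literature~\cite{fowler}. The Oven Scheduling Problem (OSP) of Lackner et al.~\cite{lackner} collects the requirements of one such industrial application in a single model.

Exact methods~\cite{lackner} and simulated annealing~\cite{sa} produce schedules for the OSP, but on large instances it is hard to tell how good these are. Da Ros, Lackner and Musliu~\cite{daros} therefore developed fast problem-specific lower bounds. Their bounds often beat those of commercial solvers, yet a gap of more than 5\% remains on many large benchmarks. They ask for stronger bounds, particularly on tardiness, which carries most of the weight in the objective. This leaves open how close to the optimum an efficiently computable bound can be.

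We study this question for a fixed number $k$ of ovens and a fixed number $a$ of attributes. In the benchmarks, both are at most five while the number $n$ of jobs grows. Running times refer to the input length $N$ with times, sizes and capacities in unary. The contributions are the following.

\begin{itemize}
\item For arbitrary job data, we compute a lower bound that is attained by a schedule feasible up to a tolerance $\eps$, as defined in Section~\ref{sec:relaxed} (Theorem~\ref{thm:main}). All constraints and all three objective components are treated together. Every job is scheduled, no date is moved, and the cost is at most the optimum. For fixed $\eps$ the running time is $\exp((\log N)^{2+o(1)})$.

\item An algorithm with this guarantee and an exponent below $2$ would solve 3-SAT with $\nu$ clauses in time $2^{O(\nu^c)}$ for some $c<1$. This holds already for one oven and one attribute. If the tolerance is dropped, or if $k$ or $a$ is unbounded, even a small constant error in the fraction of tardy jobs is NP-hard to achieve (Theorem~\ref{thm:hard}).

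\item If there are also few distinct sizes and minimal processing times, we obtain a scheme whose running time is a function of these parameters and $\eps$, times $N^{O(k)}$ (Theorem~\ref{thm:few}). When ovens may run empty and are available from some time on, it certifies an absolute gap of $\eps$ in the normalized objective with no other tolerance (Corollary~\ref{cor:gap}).
\end{itemize}

The results are theoretical. The constants are large, and we report no experiments.

Section~\ref{sec:osp} recalls the problem and earlier methods. Section~\ref{sec:bounds} describes the lower bounds, and Section~\ref{sec:use} uses them to certify solutions. Section~\ref{sec:limits} states their limits, and Section~\ref{sec:conclusion} concludes. The appendix contains the full proofs.

\section{The Oven Scheduling Problem}\label{sec:osp}

We use the notation of~\cite{daros,lackner}. Oven $m$ has a capacity $c_m$, an initial attribute, and availability intervals within the horizon $[0,T]$. Job $j$ has an attribute $a_j$, a size $s_j\ge1$, a set $\mathcal E_j$ of eligible ovens, release and due dates $et_j<lt_j\le T$, and processing time limits $1\le mint_j\le maxt_j$. Two nonnegative matrices give the setup time and the setup cost for each ordered pair of attributes. All data and all times are integers. A schedule must obey these rules.

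\begin{itemize}
\item \textbf{Composition}: The jobs of a batch share an attribute, are eligible for its oven $m$, and have total size at most $c_m$.
\item \textbf{Timing}: A batch starts no earlier than $et_j$ and has a processing time in $[mint_j,maxt_j]$, for each of its jobs $j$.
\item \textbf{Setup}: A batch is immediately preceded by the setup from the previous attribute of its oven. The setup starts after the previous batch ends.
\item \textbf{Availability}: A batch and its setup lie in one availability interval.
\end{itemize}

Let $p$ be the cumulative batch processing time, $t$ the number of jobs finishing after their due date, and $sc$ the cumulative setup cost. The objective is
\[
\obj=\alpha p+\beta t+\gamma\, sc ,
\]
and $\OPT$ is its minimum. Our algorithms allow any rational $\alpha,\beta,\gamma\ge0$, so they also bound each component separately. The \emph{normalized objective} of~\cite{lackner} uses weights with $w_p+w_t+w_{sc}=1$ and
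\[
\alpha=\frac{w_p}{n\lceil\sum_j mint_j/n\rceil},\qquad
\beta=\frac{w_t}{n},\qquad
\gamma=\frac{w_{sc}}{n\max(1,sc_{\max})},
\]
where $sc_{\max}$ is the largest setup cost. We assume that $s_j\le c_m$ for all $m\in\mathcal E_j\ne\emptyset$, and we write $\Delta=\max_j mint_j/\min_j mint_j$.

\subsection{Relaxed schedules}\label{sec:relaxed}

An \emph{empty batch} has an attribute, a processing time and a setup, all paid for as usual, but contains no job. The original model does not use empty batches, and $\OPT$ always refers to that model. Our algorithms may produce them. They can be deleted at no cost if, for example, setup times depend only on the new attribute and setup costs satisfy the triangle inequality.

\begin{definition}
Let $0<\eps\le1$. An \emph{$\eps$-tolerant schedule} processes all jobs and obeys the rules above, with these exceptions.
\begin{enumerate}
\item A job may be processed for as little as $mint_j/(1+\eps)$.
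\item A batch on oven $m$ may have total size $(1+\eps)c_m$. Up to $\lceil\eps n\rceil$ batches may each hold one job on top of this.
\item Batches may be empty.
\end{enumerate}
The least objective value of such a schedule is $\OPT_\eps$.
\end{definition}

A \emph{partial schedule} $S$ is a schedule for a subset of the jobs. Given penalties $\pi_j\ge0$, we put
\[
\cost(S)=\obj(S)+\sum_{j\notin S}\pi_j,\qquad \pi(S)=\sum_{j\in S}\pi_j .
\]

\subsection{Earlier bounds and approximation methods}

Da Ros et al.~\cite{daros} bound the three components separately. For the runtime they split jobs into unit pieces and consider either eligibility or processing time compatibility, the latter by extending an algorithm of Finke et al.~\cite{finke}. For tardiness they count the jobs that are late even when scheduled alone. This count can be $0$ while $n-1$ jobs must be late: take one oven and $n$ jobs that each fill it and share one tight time window. Nonner~\cite{nonner} gave an approximation scheme for batching with interval compatibilities and constant capacity, without release or due dates. We know of no earlier guarantee for the complete OSP.

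The closest results concern \emph{throughput}, the number or weight of jobs finished on time. For batching by job families, Bar-Noy et al.~\cite{barnoy} obtained factor $4$, and factor $2$ for unbounded batches. Without batching, Bansal et al.~\cite{bansal} match the optimum with a constant speed-up. Im et al.~\cite{im} reach a $1-\eps$ fraction of it in quasi-polynomial time with speed $1+\eps$. Hyatt-Denesik et al.~\cite{hyatt} gave a randomized scheme for unweighted jobs on $k$ identical machines with $d$ distinct processing times, running in time $n^{O(kd^7\eps^{-6})}\log T$. For arbitrary processing times, recent work~\cite{armbruster,cherniavskii} has lowered the unweighted factor to $12/11+\eps$. None of these throughput results covers sequence-dependent setups or processing time intervals.

We use several known ideas. Lower bounds from slightly infeasible solutions are the dual approximations of Hochbaum and Shmoys~\cite{hs}. Dynamic programs over a hierarchy of time intervals with compressed job information appear in~\cite{hyatt,im}. We also use linear grouping~\cite{fvl}, geometrically growing buckets as in~\cite{datar}, and the rounding of Shmoys and Tardos~\cite{st}. The new ingredients are the pivot rule of Section~\ref{sec:dp} and the short encoding of Lemma~\ref{lem:plans}.

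\section{Lower bounds on the optimal solution cost}\label{sec:bounds}

Both bounds split the time line recursively. The jobs whose time window is cut by a split are replaced by a few requests for oven space. A dynamic program then chooses batches that can serve all requests.

Counts are rounded on a geometric grid. For $0<\delta\le1/3$ let
\[
g_1=1,\qquad b_i=\lfloor\delta g_i\rfloor+1,\qquad g_{i+1}=g_i+b_i,\qquad G_\delta=\{0,g_1,g_2,\dots\}.
\]
For an integer $z\ge0$, let $\rd z$ be the largest element of $G_\delta$ not exceeding $z$. Then $z\le(1+\delta)\rd z$. Also $g_{i+1}>(1+\delta)g_i$ and $b_{i+1}\le2b_i$.

\subsection{A dynamic program over the time line}\label{sec:dp}

\subsubsection{Runs and requests.}
For $u=1,\dots,T$, \emph{cell} $u$ is the time interval $[u-1,u]$. Intervals in the algorithms are intervals of cells. The \emph{span} of job $j$ is $[e_j,l_j]=[et_j+1,lt_j]$.

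There are at most $L$ \emph{types}. Each type specifies an oven, an attribute and a processing time, and possibly more. Each job is \emph{suited} to some types.

A \emph{run} is a batch whose jobs are not yet chosen. It has the oven, attribute and processing time of some type, and it occupies an interval of cells. It also has a \emph{supply vector}, chosen from a given list, with a nonnegative integer for each type that matches the run. A \emph{skeleton} is a set of runs obeying the setup and availability rules, and its cost is $\alpha p+\gamma\,sc$. Its \emph{status} $\omega_u$ records, for each oven, the last run whose first cell is at most $u$, if there is one. Supplies are not part of the status.

A \emph{request} consists of a type, an interval called its \emph{window}, and a positive integer \emph{amount}. A set of requests is \emph{$\lambda$-satisfiable} if the supplies can be divided fractionally so that each request receives $\lambda$ times its amount, in its type, from runs inside its window. Job $j$ \emph{fits} a request if it is suited to the type and the window lies in $[e_j,\infty)$. It \emph{fits on time} if the window also lies in $[e_j,l_j]$.

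\subsubsection{The tree and its plans.}
Each node of a binary tree has a \emph{range} $[x,y]$, and the root has range $[1,T]$. A node with an empty range is a leaf. Any other node has a \emph{pivot} $\mu\in[x,y]$ and children with ranges $[x,\mu-1]$ and $[\mu+1,y]$. An interval in $[1,T]$ \emph{belongs} to the unique node whose range contains it and whose pivot it contains. In this way each run, and each job through its span, belongs to one node.

A \emph{plan} for $(x,y,\mu,\omega_\mu)$ has a cost and at most $q$ requests. Their windows are of four kinds.
\begin{itemize}
\item \textbf{Left}: $[u,\mu-1]$ with $x\le u<\mu$.
\item \textbf{Right}: $[\mu+1,u]$ with $\mu<u\le y$.
\item \textbf{Central}: the cells of a run in $\omega_\mu$ that matches the type, contains $\mu$, and starts in $[x,y]$.
\item \textbf{Late}: $[\mu+1,\infty)$.
\end{itemize}
In the first two cases, $u$ is the \emph{outer end}. A plan also has a set of at most $M$ cells of $[x,y]$, called \emph{marks}, which includes all its outer ends. For each $(x,y,\mu,\omega_\mu)$ a list of allowed plans is given.

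\subsubsection{The pivot rule.}
A node \emph{inherits} those marks of the plans of its proper ancestors that lie in its range, with multiplicity. The \emph{age} of an inherited mark is the distance to the ancestor that made it, and its \emph{weight} is $(5/4)^{\text{age}}$.

At even depth, the pivot is $\lfloor(x+y)/2\rfloor$. At odd depth, it is the leftmost cell of the range with at most half of the inherited weight strictly on either side. The first rule keeps the tree shallow. The second removes every mark within $O(\log M)$ levels, so a node needs detailed information about only a few of its ancestors.

The \emph{frame} of a node consists of its range, the parity of its depth, and its inherited marks with their ages. A \emph{layout} consists of a skeleton, a tree obeying the pivot rule, and an allowed plan at each inner node. Its cost is that of the skeleton plus those of the plans. It is $\lambda$-satisfiable if all its requests together are.

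\begin{proposition}\label{prop:dp}
Suppose that all supplies are at most $(N/\delta)^{O(1)}$ and that each list of supply vectors or plans can be written out in time $\Pi$. Suppose that at most $F$ frames arise over all choices of statuses and plans. Put $h=\lfloor\log_{5/4}(14M)\rfloor$ and $K=(LM/\delta)\log(N/\delta)$. If some layout is $1$-satisfiable, then in time
\[
\bigl(F\,\Pi\,N^kK^{L+hq}\bigr)^{O(1)}
\]
we can compute a $(1+\delta)^{-1}$-satisfiable layout that costs no more than any $1$-satisfiable layout.
\end{proposition}

The algorithm and its proof are in Appendix~\ref{app:dp}.

\subsection{Bound for arbitrary job data}

\begin{theorem}\label{thm:main}
Fix $k$, $a$ and $0<\eps\le1$. Given a feasible OSP instance, a deterministic algorithm computes an $\eps$-tolerant schedule whose objective value $\LB$ satisfies
\[
\OPT_\eps\le\LB\le\OPT .
\]
Its running time is $N^{O(\log(2\Delta)(\log\log N)^2)}\le\exp((\log N)^{2+o(1)})$.
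\end{theorem}

Rounding leaves $L=O(\log(2\Delta))$ types. For each type and each side of the pivot, a plan has $O(\log N)$ requests of geometrically growing amounts. Writing down their outer ends directly would take $\log N$ bits each, which would give the exponent $3$.

We instead choose the outer ends from the largest amounts to the smallest. A job that fits a much larger request on time can be moved there, with negligible effect on its load. Few jobs then remain relevant to the current request, and its outer end can be described relative to them with $O(\log\log N)$ bits. Appendix~\ref{app:main} gives the proof.

\subsection{Bound for few job recipes}

The \emph{recipe} of job $j$ is the triple $(a_j,s_j,mint_j)$. Jobs with the same recipe may differ in release date, due date, maximal processing time and eligibility.

\begin{theorem}\label{thm:few}
Consider an instance with $\rho$ recipes and rational penalties that depend only on the recipe. Let $L=k\rho^2$ and $0<\eps\le1$. In deterministic time
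\[
2^{O((L/\eps)(k+\log(L/\eps))^2)}\,N^{O(k)}
\]
we can compute a partial schedule $S$, possibly with empty batches, such that
\[
\cost(S)\le\cost(S^*)+\eps\,\pi(S^*)
\]
for every partial schedule $S^*$ without empty batches.
\end{theorem}

Here capacities and processing times are respected exactly. The proof is in Appendix~\ref{app:few}.

\section{Including the lower bounds in solution methods}\label{sec:use}

Da Ros et al.~\cite{daros} stop a local search once it comes close to their lower bound. Such a criterion may never be met, even by an optimal schedule. Theorem~\ref{thm:few} gives a bound together with a schedule that meets it.

Call an instance \emph{open-ended} if every oven is permanently available from some time $T_0$ on, where $T_0$ exceeds all due dates. Batches that start after $T_0$ can be run back to back. Hence some optimal schedule ends by $T=T_0+n(\max_j mint_j+st_{\max})$, where $st_{\max}$ is the largest setup time. We use this $T$ in the definition of $N$.

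\begin{corollary}\label{cor:gap}
For an open-ended instance with the normalized objective, we can compute, in the time of Theorem~\ref{thm:few}, a number $\LB\le\OPT$ and a schedule of all jobs, possibly with empty batches, of objective value at most $\LB+\eps$. If empty batches can be deleted at no cost, then $\OPT-\eps\le\LB\le\OPT$.
\end{corollary}

\begin{proof}
Take $\pi_j=\alpha\,mint_j+\beta+\gamma\,sc_{\max}$, so that $\sum_j\pi_j\le1$. Theorem~\ref{thm:few} gives $\cost(S)\le\OPT+\eps$. Put $\LB=\cost(S)-\eps$. Append each omitted job after time $T$ in a batch of its own. This raises the objective by at most $\pi_j$. \qed
\end{proof}

The error in Theorem~\ref{thm:few} depends only on the jobs that $S^*$ schedules. This gives a relative guarantee for throughput.

\begin{corollary}
Suppose that jobs may be rejected and batches may be empty. In the time of Theorem~\ref{thm:few}, we can finish on time at least $1-\eps$ times as many jobs as any partial schedule of the original model does.
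\end{corollary}

\begin{proof}
Take $\alpha=\gamma=0$ and $\beta=\pi_j=1$, so that the cost is $n$ minus the number of jobs finished on time. In a given partial schedule, first shorten each batch to the largest $mint_j$ among its jobs, and then reject all tardy jobs. Call the result $S^*$. It may have empty batches, but all its processing times are values $mint_j$. Appendix~\ref{app:few} proves the inequality of Theorem~\ref{thm:few} for such $S^*$ too. \qed
\end{proof}

For unary times, this extends the scheme of~\cite{hyatt} to batches, setups, eligibility and availability. It also removes $\eps$ and the number of processing times from the degree of the polynomial.

\section{Limits on the quality of lower bounds}\label{sec:limits}

\begin{theorem}\label{thm:hard}
The following hold for feasible instances with unit sizes and capacity $n$.
\begin{enumerate}
\item[(a)] A 3-CNF formula with $\nu$ clauses can be turned, in time $2^{O(\sqrt\nu)}$, into an instance with $k=a=1$ and $N=2^{O(\sqrt\nu)}$. If the formula is satisfiable, some schedule has no tardy job. Otherwise every $1$-tolerant schedule has a tardy job.
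\item[(b)] For some $\eps_0>0$, it is strongly NP-hard to distinguish instances that have a schedule without tardy jobs from instances in which every schedule, even with empty batches, has at least $\eps_0n$ tardy jobs. This holds in each of these cases:
(i)~$k=a=1$;
(ii)~$k=1$ and all processing times are $1$;
(iii)~$a=2$ and all processing times are $1$.
In cases (ii) and (iii), the second alternative extends to $1$-tolerant schedules.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Suppose an algorithm has the guarantee of Theorem~\ref{thm:main} and runs in time $\exp(O((\log N)^c))$ with $1\le c<2$. Applied to the objective $t$, it solves 3-SAT in time $2^{O(\nu^{c/2})}$ by part~(a). We know of no such algorithm for 3-SAT. Assuming that none exists is weaker than the Exponential Time Hypothesis. We avoid that hypothesis because a recent preprint announces a refutation of its counting version~\cite{eth}.

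Part~(b) shows that, unless NP has quasi-polynomial algorithms, Theorem~\ref{thm:main} needs some tolerance and needs restrictions on both $k$ and $a$.

\section{Conclusion}\label{sec:conclusion}

With a fixed number of ovens and attributes, the complete OSP has lower bounds that are tight up to any fixed tolerance and can be computed in time quasi-polynomial in $N$. The exponent is optimal under the stated assumption on 3-SAT. With few recipes and an open-ended horizon, time polynomial in $N$ suffices for any fixed absolute gap, and empty batches are the only relaxation.

Several questions remain. We have not shown that each part of the tolerance is needed, in particular the additional jobs and the empty batches. For bounded $\Delta$, Theorem~\ref{thm:main} takes time $N^{O((\log\log N)^2)}$, and polynomial time may be possible. Finally, coarse versions of the request model may give practical bounds on tardiness.

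\appendix
\section{Appendix}

\subsection{The dynamic program and the proof of Proposition~\ref{prop:dp}}\label{app:dp}

\begin{lemma}\label{lem:age}
A tree obeying the pivot rule has height at most $D=2\lceil\log_2(T+1)\rceil$. Each node inherits at most $14M$ marks, all of age at most $h$.
\end{lemma}

\begin{proof}
The length of the range is at least halved at every even depth, which bounds the height. The root inherits weight $0$. Suppose a node at even depth inherits weight at most $10M$. Then a child inherits at most $\frac54(10M+M)<14M$, and a grandchild at most $\frac54(7M+M)=10M$. So the inherited weight never exceeds $14M$, which bounds both the number and the age of the marks. \qed
\end{proof}

\subsubsection{Algorithm.}
Put $\eta=\delta/(4D+2)$, so that $(1+\eta)^{2D+1}\le1+\delta$. Let $Z=(N/\delta)^{O(1)}$ bound the total supply of any one type in a skeleton. A \emph{state} consists of a frame with range $[x,y]$, statuses $\omega_{x-1}$ and $\omega_{y+1}$, and two sets of requests with amounts in $G_\eta\cap[1,Z]$.
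\begin{itemize}
\item There are at most $L+hq$ \emph{imports}. Their windows are $[x,y]$, $[u,y]$ or $[x,u]$, where $u$ is an inherited mark.
\item There are at most two \emph{exports} of each type. Their windows are $[y+1,\infty)$ or the cells of the run in $\omega_{y+1}$ on the oven of that type.
\end{itemize}
Imports stand for outside requests that are served inside the range, and exports for the reverse. The root and the leaves have neither.

The statuses $\omega_{x-1}$ and $\omega_x$ of a leaf refer to consecutive cells. We check that, on each oven, the status is either unchanged or replaced by a run with first cell $x$ that obeys the setup and availability rules. If so, the value of the state is the processing and setup cost of the new runs. Otherwise it is infinite.

At an inner node, the frame determines $\mu$. We try all choices of $\omega_\mu$, of a plan, of supply vectors for the runs belonging to the node, and of child states with the resulting frames and statuses. The runs belonging to the node all appear in $\omega_\mu$. Each choice is tested by a flow problem.
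\begin{itemize}
\item The \emph{sources} are the requests of the plan, the imports of the node, and the exports of its children.
\item The \emph{sinks} are the supplies of the node's runs, the imports of its children, and the exports of the node. The window of a supply is the interval occupied by its run.
\item A source may send to a sink of the same type whose window is contained in its own. An import of the node may not send to an export.
\end{itemize}
The choice passes if every source can send $1/(1+\eta)$ of its amount while no sink receives more than its amount. The value of the state is the minimum, over passing choices, of the plan cost plus the values of the two child states. We return a cheapest root state in which $\omega_0$ has no runs, together with the choices that attain its value.

By Lemma~\ref{lem:age} there are at most $F N^{O(k)}K^{O(L+hq)}$ states. Recursion with memoization therefore runs in the stated time.

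\subsubsection{The output is a $(1+\delta)^{-1}$-satisfiable layout.}
Each pair of consecutive cells in $0,\dots,T+1$ is checked at exactly one leaf. Thus the statuses describe a skeleton, and the value is the cost of a layout.

Each import or export is a sink at one node and a source at an adjacent node. The local flows therefore combine into an acyclic network. A path starts at a request of a plan, goes up through exports and then down through imports, and ends at a supply. It has at most $2D+1$ arcs. Along it the type is constant and the windows only shrink.

Let each request of a plan inject $(1+\eta)^{-(2D+1)}$ times its amount. Let every source forward what it holds in the proportions of its local flow. A source holding $\theta$ times its amount then sends $\theta(1+\eta)$ times its local flow. By induction, a sink whose longest incoming path has $i$ arcs receives at most $(1+\eta)^{i-(2D+1)}$ times its amount. So no supply is exceeded.

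\subsubsection{Every $1$-satisfiable layout is considered.}
Amounts and supplies are integers, so such a layout has an integral distribution of its supplies. Route each unit along the tree path from the node of its request to the node of its run. We record the unit on each edge as follows.

Suppose it goes from a node with range $[x,y]$ up to the parent. The run is then not contained in $[x,y]$. It does not start before $x$, because the window of the request does not. So either it starts after $y$, or it contains both $y$ and $y+1$. In the first case we record an export with window $[y+1,\infty)$. In the second case the run appears in $\omega_{y+1}$, and we use its cells as the window. Only central and late requests are exported.

Suppose the unit goes down into a node with range $[x,y]$. We record an import with window $W\cap[x,y]$, where $W$ is the window of the request. A central request is never imported, since its run contains its pivot. For a late request, the intersection is $[x,y]$. A left or right request comes from an ancestor, and the intersection is $[x,y]$ unless its outer end $u$ lies in $[x,y]$. In that case it is $[u,y]$ or $[x,u]$. Moreover $u$ is then an inherited mark, so the request comes from one of the $h$ nearest ancestors. After merging records with equal type and window, there are at most $L+hq$ imports.

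The recorded windows are nested along each route and contain the run. In particular, where a route turns from going up to going down, it passes from the left child, with window $[\mu,\infty)$, into the right child. Hence the routed units form exact local flows.

Finally, round all import and export amounts down to $G_\eta$ and divide the flows by $1+\eta$. No sink is exceeded, and each source sends at least $1/(1+\eta)$ of its amount. So all tests pass. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\delta=1/\lceil18/\eps\rceil$. Constants in this section may depend on $k$, $a$ and $\eps$.

\subsubsection{Types and supplies.}
Let $s'_j=\rd{s_j}$. Job $j$ is \emph{large} for oven $m$ if $s'_j>8\delta c_m$, and \emph{small} otherwise. A type consists of an oven $m$, an attribute, a processing time $P$ among the values $\rd{mint_j}$, and a size label. The label is either ``small'' or an element of $G_\delta\cap(8\delta c_m,c_m]$. Thus $L=O(\log(2\Delta))$.

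Job $j$ is suited to a type if $m\in\mathcal E_j$, the attributes agree, $\rd{mint_j}\le P\le maxt_j$, and the label describes $s'_j$.

We cut job $j$ into $s'_j/\delta$ equal \emph{pieces}, each with the span and suitability of $j$. Amounts and supplies count pieces. To form a supply vector for a run on oven $m$, choose a volume $V_\tau$ for each matching type $\tau$, with $\sum_\tau V_\tau\le c_m$. For a large label, $V_\tau$ must be a multiple of the label. For the small label, it must lie in $G_\delta$. The supply of $\tau$ is the integer $(1+6\delta)V_\tau/\delta$. Each run has $O(\log N)$ such vectors.

The cost of a plan is the least cost of assigning all pieces of the node's jobs to requests that they fit, within the amounts. A piece of $j$ costs $0$ if it fits on time, and $\beta\delta/s'_j$ otherwise. This is a transportation problem. Plans for which it is infeasible are discarded.

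\subsubsection{Seats and lanes.}
Take an optimal schedule. Keeping all start times, shorten each batch to the largest value $\rd{mint_j}$ among its jobs. This does not increase the objective. Call the result $S^*$. Its batches form a skeleton, and each job is suited to exactly one type that matches its run. The place that a piece occupies in its run is a \emph{seat}.

Consider a node with pivot $\mu$. The seat of a piece of one of its jobs $j$ is
\begin{itemize}
\item \emph{left} if the run ends before $\mu$;
\item \emph{central} if the run contains $\mu$;
\item \emph{right} if the run lies in $[\mu+1,l_j]$;
\item \emph{late} otherwise. The run then starts after $\mu$, and $j$ is tardy.
\end{itemize}
The seats of one kind and one type form a \emph{lane}. The at most $2L$ left and right lanes are the \emph{side lanes}.

\begin{lemma}\label{lem:plans}
For each $(x,y,\mu,\omega_\mu)$ we can write out, in time $\Pi=(\log N)^{O(L\log N)}$, a list of plans with $O(L\log N)$ requests each. If $\omega_\mu$ is the status of $S^*$, some plan in the list has both of these properties.
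\begin{enumerate}
\item Its cost is at most $\beta$ times the number of the node's jobs that are tardy in $S^*$.
\item Its requests can be fully served by the seats of the node's jobs, if every seat provides $\kappa=(1+3\delta)(1+\delta)$ units.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct the plan from $S^*$ and then count the possible outcomes.

\emph{Classes.} Two pieces at the node are in the same \emph{class} if three conditions hold. Their jobs have the same rounded size. They are suited to the same types. For each run in $\omega_\mu$, they agree on whether its first cell is at least $e_j$ and on whether its last cell is at most $l_j$.

Given the rounded size, suitability depends only on the attribute, the eligible set and an interval of processing times. So the number of classes is at most some $C=(\log N)^{O(1)}$. In each class, fix a \emph{left order} by nondecreasing $e_j$ and a \emph{right order} by nonincreasing $l_j$. These orders do not depend on $S^*$.

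\emph{Exchanges.} Suppose a piece in a left lane is preceded, in the left order of its class, by a piece in a central or late lane. Swap the two. The piece that enters the left seat is released no later than the one it replaces, so it is on time there. The other piece can use the central seat at the same cost, because the classes agree. It can use a late seat because that seat starts after $\mu$. We charge every piece in a late lane as tardy, so the total charge is unchanged.

Do the same for right lanes and the right order. Each swap lowers the sum of the left ranks in left lanes and the right ranks in right lanes, so the process ends. Afterwards:
\begin{quote}
$(*)$ All predecessors, in the left order of its class, of a piece in a left lane are in side lanes. The same holds for right lanes and the right order.
\end{quote}

A central or late lane with $z>0$ seats gets one request of its kind, with amount $\lfloor(1+\delta)\rd z\rfloor$. This amount lies in $[z,(1+\delta)z]$.

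\emph{Levels.} In a side lane with $z$ seats, number the seats from the pivot outwards. For each $i$ with $g_i\le z$, \emph{level} $i$ initially holds the pieces in seats $g_i,\dots,\min(z,g_{i+1}-1)$. These are at most $b_i$ pieces. Let $\sigma_i$ be the cell farthest from $\mu$ in the run of seat $g_i$. The span of each piece on level $i$ contains $\sigma_i$, and hence also $\sigma_1,\dots,\sigma_{i-1}$.

Level $i$ gets a request with amount $\lfloor(1+3\delta)b_i\rfloor$. Its outer end $u_i$, chosen below, will be at least as far from $\mu$ as $\sigma_i$. Its window therefore contains seats $1,\dots,g_i$. The amounts on levels $1,\dots,i$ sum to at most $(1+3\delta)(g_{i+1}-1)\le\kappa g_i$. Hall's condition now gives property~2.

\emph{Outer ends.} Let $\Gamma$ be the least integer with $(1+\delta)^{\Gamma-1}\ge4L/\delta^2$. Since $g_{i+1}+1/\delta\le(1+\delta)(g_i+1/\delta)$, we have $g_{i+\Gamma}=O(L)\,g_i$. Put
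\[
R_i=4Lg_{i+\Gamma},\qquad f_i=\lfloor\delta b_i/C\rfloor+1 .
\]
We process the levels in decreasing order of $i$, in all side lanes together. Let $U_i$ be the set of all pieces at the node that do not fit on time any request of level at least $i+\Gamma$, in any side lane. Step $i$ has two parts.
\begin{enumerate}
\item[(A)] Each piece on level $i$ that is not in $U_i$ moves to a request of level at least $i+\Gamma$ that it fits on time.
\item[(B)] In each class, list the members of $U_i$ in the left order. The \emph{candidates} are $x$ and the cells $e_j$ of the pieces at those positions $1,1+f_i,1+2f_i,\dots$ of these lists that are at most $R_i$. In each left lane that has level $i$, let $u_i$ be the largest candidate not exceeding $\sigma_i$. Pieces on this level with $e_j>u_i$ move to level $i-1$ of the same lane. Right lanes are treated symmetrically.
\end{enumerate}
After step $i$, every piece on a level $i'\ge i$ fits its request on time and never moves again.

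We claim that (B) moves at most $\delta b_i$ pieces out of level $i$ of a lane, and that this level never holds more than $(1+3\delta)b_i\le2b_i$ pieces. We prove both statements by induction over the moves.

Consider the load first. Level $i$ starts with at most $b_i$ pieces and receives at most $\delta b_{i+1}\le2\delta b_i$ through (B). Through (A) it receives pieces only in steps $i'\le i-\Gamma$. Their number is at most
\[
\sum_{i'\le i-\Gamma}2L\cdot2b_{i'}<4Lg_{i-\Gamma+1}\le\delta^2g_i<\delta b_i .
\]

Now consider a piece that is on level $i$ of a left lane after part (A) of step $i$. It lies in $U_i$ and has not changed lanes since the exchanges. By $(*)$, its predecessors are in side lanes, and no move changes this. Those of them in $U_i$ are on levels below $i+\Gamma$, because pieces on higher levels fit their requests on time. The levels below $i+\Gamma$ hold fewer than $4Lg_{i+\Gamma}=R_i$ pieces in total. So the piece has position at most $R_i$ in its list.

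If the piece moves in (B), then $e_j\in(u_i,\sigma_i]$, and this interval contains no candidate. Within one class, the moving pieces therefore lie strictly between two consecutive positions of the form $1+rf_i$. Hence at most $C(f_i-1)\le\delta b_i$ pieces move. This proves the claim.

Since $\delta b_1<1$, no piece moves down from level $1$. All pieces of side lanes thus end in requests that they fit on time, within the amounts. This gives property~1.

\emph{Counting.} Since $f_i>\delta^2g_i/C$ and $R_i=O(L^2)g_i$, each step has $O(C^2L^2)=(\log N)^{O(1)}$ candidates. They depend only on the instance, on $(x,y,\mu,\omega_\mu)$, and on the requests of higher levels. There are $O(\log N)$ levels. We can therefore enumerate, without knowing $S^*$, the central and late amounts, the number of levels in each side lane, and a candidate for each lane and level in decreasing order of level. This gives $(\log N)^{O(L\log N)}$ plans. \qed
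\end{proof}

\subsubsection{Applying the dynamic program.}
Let the marks of a plan be its outer ends. Then $q$ and $M$ are $O(L\log N)$, while $h$ and $\log K$ are $O(\log\log N)$. By Lemma~\ref{lem:age}, a frame is determined by its range and parity together with the ranges, pivots, statuses and plans of its at most $h$ nearest ancestors. Thus $F\le(N^{O(1)}\Pi)^{h+1}$. The time in Proposition~\ref{prop:dp} is
\[
\exp\bigl(O(L\log N(\log\log N)^2)\bigr),
\]
as required.

We next exhibit a $1$-satisfiable layout of cost at most $\OPT$. Use the skeleton of $S^*$. Build the tree from the root, choosing each pivot by the rule and each plan by Lemma~\ref{lem:plans}. In each run, let $V_\tau$ be the total rounded size of its jobs of type $\tau$, rounded down to $G_\delta$ for the small label. The run has at most $(1+\delta)V_\tau/\delta$ seats of type $\tau$. As $\kappa(1+\delta)\le1+6\delta$, its supply covers $\kappa$ units per seat. Different nodes use different seats, so the layout is $1$-satisfiable. By property~1, it costs at most $\OPT$.

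The algorithm therefore returns a $(1+\delta)^{-1}$-satisfiable layout of cost at most $\OPT$. Scale its distribution of supplies by $1+\delta$. Spread the pieces assigned to each request proportionally over the runs that serve it. This assigns every job completely, but fractionally, to runs that start no earlier than its release date and match a type to which it is suited. The fractional tardiness cost is at most the sum of the plan costs. A run receives rounded size at most $(1+\delta)(1+6\delta)V_\tau\le(1+8\delta)V_\tau$ of type $\tau$.

\subsubsection{Rounding.}
We build a flow network in which each job sends one unit. A job may use only runs in which it has a positive share, at cost $\beta$ if it is tardy there and $0$ otherwise.

For each run and each large label $s$ with type $\tau$, create a sink of capacity $V_\tau/s$ for the jobs with that label. Give each run a spare place of capacity $1$, open to its large jobs. All spare places lead to one sink of capacity $\lceil\eps n\rceil$.

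The fractional assignment exceeds the capacity $V_\tau/s$ by at most $8\delta V_\tau/s$. Since $s>8\delta c_m$ and $\sum_\tau V_\tau\le c_m$, these excesses sum to at most $1$ in each run. Each excess is also at most $8\delta$ times the shares concerned, so all excesses sum to at most $8\delta n\le\eps n$. They therefore fit through the spare places.

For the small jobs of a run we follow~\cite{st}. Pour their shares, in order of nonincreasing $s'_j$, into consecutive sinks of capacity $1$. Connect each job to the sinks that receive some of it. A job connected to any sink after the first is no larger than the average size in the preceding sink, which is full. So any choice of at most one job per sink has rounded size at most $8\delta c_m+(1+8\delta)V_\tau$.

All capacities are integers, so there is an integral flow that costs no more than the fractional one. Apart from its spare place, a run then holds rounded size at most $(1+16\delta)c_m$. Its true size is at most $(1+\delta)(1+16\delta)c_m\le(1+\eps)c_m$. Each job has a processing time in $[mint_j/(1+\delta),maxt_j]$. The schedule is therefore $\eps$-tolerant, and its objective value is at most $\OPT$. \qed

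\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

Put $\delta=1/\lceil6/\eps\rceil$. We may shorten each batch of $S^*$ to the largest $mint_j$ among its jobs. From now on we use only that each batch of $S^*$ has the attribute of some job and a processing time among the values $mint_j$. Such batches may be empty.

\subsubsection{Types and supplies.}
A type consists of an oven, a recipe, and a processing time among the values $mint_j$. There are at most $L=k\rho^2$ types. A job is suited to a type if it has that recipe and admits that oven and processing time. Amounts and supplies count whole jobs.

For a run, choose a number $n_\tau\in G_\delta$ of places for each matching type, such that the total size of the places is within the capacity. The supply of $\tau$ is $\lfloor(1+\delta)n_\tau\rfloor$.

\subsubsection{Plans.}
Two jobs at a node are in the same class if they have the same recipe and are suited to the same types. There are at most $2^k\rho^2$ classes. Order each class in the two ways used in Appendix~\ref{app:main}. The marks are the cells $e_j$ of the jobs whose left rank lies in $G_{\delta/L}$, and the cells $l_j$ of the jobs whose right rank does. They depend only on $(x,y,\mu)$. Hence there is only one tree, and $F\le2T+1$.

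We allow every plan with at most $q=2L/\delta+2L$ requests whose amounts lie in $G_\delta\cap[1,n]$ and whose outer ends are marks. Its cost is the least cost of assigning some of the node's jobs to requests that they fit, within the amounts. An unassigned job costs $\pi_j$. An assigned job costs $2\delta\pi_j$, plus $\beta$ if it does not fit on time.

Both $h$ and $\log K$ are $O(k+\log(L/\eps)+\log\log N)$, and $\Pi\le K^{O(q)}N^{O(1)}$. For $X=L/\eps$ we have
\[
X(\log\log N)^2=O(X\log^2(2X)+\log N),
\]
as one sees by comparing $\log N$ with $X^2$. Proposition~\ref{prop:dp} thus gives the stated running time.

\subsubsection{A cheap layout exists.}
Use the skeleton of $S^*$. If a run holds $z$ jobs of type $\tau$, take $n_\tau=\rd z$, so that the supply is at least $z$. Fix a node, and define seats and lanes as in Appendix~\ref{app:main}, now for whole jobs.

Whenever a job in a side lane is preceded by an omitted job in the corresponding order of its class, exchange the two. This preserves feasibility, $\cost(S^*)$ and $\pi(S^*)$, and it terminates as before. Afterwards, the rank of a job in a side lane is at most the number of scheduled jobs in its class.

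A central or late lane with $z>0$ jobs gets one request of amount $\rd z$. This leaves at most $\delta z$ of its jobs unassigned.

Now take a left lane with $z>0$ jobs; right lanes are symmetric. Let $z^*$ be the number of scheduled jobs at the node that have the recipe of this lane. Sort the seats from left to right. Cut them into at most $1/\delta$ groups of $\lfloor\delta z\rfloor+1$ seats, the last group possibly smaller. Let $\sigma_i$ be the first cell of the run of the first seat in group $i$. Let $u_i$ be the largest mark not exceeding $\sigma_i$, which exists because rank $1$ is marked in every class. Group $i$ serves a request with window $[u_i,\mu-1]$. For now, its amount is the size of the group.

The interval $(u_i,\sigma_i]$ contains no mark. Within one class, the jobs of the lane with $e_j$ in this interval therefore have ranks strictly between two consecutive elements $g<g'$ of $G_{\delta/L}$. There are at most $(\delta/L)g$ of them. If there are any, $g$ is less than the number of scheduled jobs in the class. Over all classes, there are at most $(\delta/L)z^*$ such jobs.

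The jobs of the lane with $e_j>\sigma_i$ sit after the first seat of group $i$. So the number of jobs with $e_j>u_i$ exceeds the total amount of the later requests by at most $\delta z+(\delta/L)z^*$. Each job fits a final segment of the requests, and fits them on time. By the deficiency form of Hall's theorem, all but $\delta z+(\delta/L)z^*$ jobs can be assigned. Rounding the amounts down to $G_\delta$ loses at most $\delta z$ more.

Jobs with the same recipe have the same penalty, and a node has at most $2L$ side lanes. Summing over lanes and nodes, the newly unassigned jobs cost at most $4\delta\,\pi(S^*)$. The surcharge on assigned jobs adds at most $2\delta\,\pi(S^*)$. We have a $1$-satisfiable layout of cost at most $\cost(S^*)+\eps\,\pi(S^*)$.

\subsubsection{Rounding.}
The algorithm returns a $(1+\delta)^{-1}$-satisfiable layout of at most this cost. Each supply is at most $(1+\delta)n_\tau$. So a fraction $(1+\delta)^{-2}\ge1-2\delta$ of every assigned job can be placed in the actual places of the runs. We omit the remaining fraction, and the surcharge pays its penalty. This is a fractional solution of a bipartite assignment problem in which omission is an option. An optimal integral solution costs no more and gives $S$. \qed

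\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsubsection{Colouring slots.}
We use an intermediate problem with slots $1,\dots,H$ and colours $1,\dots,R$. A \emph{demand} is an interval of slots together with an interval of colours. A colouring gives each slot one colour. It \emph{meets} a demand if one of the demand's slots has one of its colours. When all demands have a single colour, this is broadcast scheduling with deadlines, which Chang et al.~\cite{chang} proved NP-hard.

To turn this into an OSP instance, put $P=4^R$. There is one oven and one attribute, with setup time $P$. Slot $i$ becomes the availability interval from time $3Pi$ to time $3Pi+2P$, which holds at most one batch. One more interval, after all slots, is long enough for all jobs. A demand with slots $[i,i']$ and colours $[c,c']$ becomes a job with
\[
et_j=3Pi,\qquad lt_j=3Pi'+2P,\qquad mint_j=4^c,\qquad maxt_j=4^{c'} .
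\]
A colouring that meets all demands gives a schedule without tardy jobs, in which unused slots stay idle. Conversely, take a $1$-tolerant schedule. Give colour $\lceil\log_4P'\rceil$ to each slot that has a nonempty batch of processing time $P'$, and colour the other slots arbitrarily. This meets the demand of every job that is on time, because $4^c/2\le P'\le4^{c'}$ implies $c\le\lceil\log_4P'\rceil\le c'$.

\subsubsection{Part (a).}
The textbook reduction~\cite{clrs} turns the formula into a Subset Sum instance with $O(\nu)$ numbers of $O(\nu)$ decimal digits, in which no sum produces a carry. As in lower bounds for integer programs with few rows~\cite{fomin}, we cut the digits into $r=\lceil\sqrt\nu\rceil$ groups of $O(\sqrt\nu)$ digits. This gives $O(\nu)$ items $j$ with values $w_{j1},\dots,w_{jr}$, and targets $Q_1,\dots,Q_r$, all nonnegative and at most $2^{O(\sqrt\nu)}$. The formula is satisfiable if and only if some set of items sums to $Q_i$ in every coordinate $i$. We may assume $Q_i\le\sum_jw_{ji}$.

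The colours, in order, are
\[
B_r<\dots<B_1<B_0<A_0<A_1<\dots<A_r<F_0<F_1 .
\]
For $i\ge1$, the colours $A_i$ and $B_i$ are \emph{counters}, with \emph{budgets} $Q_i$ and $\sum_jw_{ji}-Q_i$ respectively.

A \emph{zone} of a counter $X$ with budget $Q$ consists of consecutive slots numbered $0,\dots,Q$. It has one demand for $X$ on the whole zone. For $u=1,\dots,Q$, it has a demand for $F_{u\bmod2}$ on slots $u-1$ and $u$. No slot can meet two of these $Q+1$ demands. If all are met, then exactly one slot has colour $X$ and the others have colour $F_0$ or $F_1$. The number of that slot is the \emph{value} of the zone. Every value in $0,\dots,Q$ is possible.

For each item in turn, we append the sequence
\[
A_1,B_1,\dots,A_r,B_r,\ \text{decision slot},\ B_r,A_r,\dots,B_1,A_1,
\]
where each counter stands for a new zone. The decision slot has a demand with colours $[B_0,A_0]$. Colour $B_0$ means that the item is taken.

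A \emph{link} joins two consecutive zones of a counter $X$. It has a shift $w\ge0$ and a colour interval $I$ that contains $X$ but neither $F_0$ nor $F_1$. For each $u=0,\dots,Q$ it has one demand with colours $I$. This demand starts just after slot $u$ of the earlier zone. It ends at slot $u-w$ of the later zone, or just before that zone if $u<w$.

If a slot between the two zones has a colour in $I$, all these demands are met. Otherwise, let $z$ and $z'$ be the earlier and the later value. Demand $u$ is met exactly when $z>u$ or $z'\le u-w$. So all of them are met exactly when $z'\le z-w$.

Join all consecutive zones of each counter $X$ by a link with shift $0$ and colours $\{X\}$. Its values then never increase. Within the sequence of item $j$, add two more links for each $i$, both with shift $w_{ji}$. One joins the zones of $A_i$ and has colours $[A_0,A_i]$. The other joins the zones of $B_i$ and has colours $[B_i,B_0]$. By the nesting of the zones, the decision slot is the only slot in between that can have one of these colours.

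Thus taking item $j$ forces every $A_i$ to drop by at least $w_{ji}$ and forces no drop of $B_i$. Leaving the item has the opposite effect. All demands can be met if and only if, for some set of items, the forced drops of each counter sum to at most its budget. For $A_i$ and $B_i$ together, this says that the chosen items sum to exactly $Q_i$.

There are $O(\sqrt\nu)$ colours and $2^{O(\sqrt\nu)}$ slots and demands. Hence $N=2^{O(\sqrt\nu)}$, which proves (a).

\subsubsection{Part (b), cases (i) and (ii).}
Consider 3-CNF formulas with three literals per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable ones from those in which every assignment violates some fixed positive fraction of the clauses~\cite{feige}.

Create a colour for each literal and a colour for each occurrence of a literal in a clause. A \emph{block} on two or three colours consists of that many consecutive slots. It has one demand on the whole block for each of its colours. These demands are all met exactly when the block is coloured by a permutation of its colours. Arrange the following blocks from left to right.
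\begin{enumerate}
\item For each occurrence $o$ of a literal $\ell$, a block on $o$ and $\neg\ell$.
\item For each variable $v$, a block on $v$ and $\neg v$.
\item For each clause, a block on its three occurrences.
\end{enumerate}
For any two consecutive blocks among those that contain a colour $c$, add a \emph{connecting demand} for $c$. It extends from the last slot of the earlier block to the second-to-last slot of the later block. When all blocks are permutations, it says: if $c$ is last in the later block, then $c$ is last in the earlier block. The number of demands is linear in the number of clauses.

Given a satisfying assignment, put the true literal last in each variable block. Put $o$ last in its occurrence block exactly when its literal is true. Put a true occurrence last in each clause block. This meets all demands.

Conversely, suppose a colouring misses $f$ demands. At most $f$ blocks are not permutations; call them \emph{broken}. Call a connecting demand \emph{bad} if it is missed, if one of its two blocks is broken, or if it is met in a broken block. Connecting demands of one colour are disjoint, so $O(f)$ of them are bad. Declare the last literal of each unbroken variable block true, and set the other variables arbitrarily.

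Take a clause such that, for each of its occurrences $o$ of a literal $\ell$, neither $o$ nor $\neg\ell$ has a bad demand. This excludes $O(f)$ clauses. Some $o$ is last in the clause block, and hence in its occurrence block. So $\neg\ell$ is not last there, nor in any later block that contains it. Thus $\ell$ is true. It follows that, for the unsatisfiable formulas above, every colouring misses a constant fraction of the demands.

For case (i), use the OSP encoding above with $P=R$ and with processing time $c$ in place of $4^c$. For case (ii), use $P=1$, unit processing and setup times, and one attribute per colour. In both cases $N$ is polynomial, and the jobs that are on time define a colouring that meets their demands. In case (ii), this is also true for $1$-tolerant schedules.

\subsubsection{Part (b), case (iii).}
Given a family of four-element sets, it is NP-hard to distinguish whether some two-colouring of the elements splits all sets or every two-colouring splits at most $9/10$ of them~\cite{hastad}. Create one oven per element, available from time $0$ to time $1$ and again in a long later interval. Setup times are zero. For each set, create one job of each of the two attributes, eligible for the ovens in that set, with release date $0$ and due date $1$.

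The attributes processed in the first time unit define a two-colouring, with idle ovens coloured arbitrarily. Each set that is not split has a tardy job, also in a $1$-tolerant schedule. Conversely, a colouring that splits all sets gives a schedule without tardy jobs. \qed

\end{document}
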